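# Optimal Barriers for Adversarial Bandits with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial bandits with losses of either sign and any size, where the player competes with a class of $N$ policies. Putta and Agrawal handle such losses through a stability inequality for the log-barrier that holds for every loss vector. Its price is a regularizer whose range is proportional to $N\ln(1/\epsilon)$. We determine how far this price can be lowered. For every policy class, the smallest range of a regularizer satisfying the inequality is $d\ln(1/\epsilon)+\mathcal O(d\ln(d\ln(1/\epsilon)))$, where $d$ is the eluder dimension of the class. The same number governs all algorithms. Let $L_2$ be the sum of the squared losses. The smallest $D$ for which regret $\eta L_2+D/\eta$ is attainable against adaptive adversaries is $\frac d8\ln T+\mathcal O(d\ln(d\ln T))$, and oblivious adversaries force at least half of the leading term. The error terms do not depend on the number of policies or arms. The optimal regularizer is an integral of the values of betting games played on subsets of the class.

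## 1 Introduction

An adversarial bandit problem is given by $n$ arms and a finite class $\Pi$ of $N\ge2$ distinct policies, each mapping contexts to arms. In round $t=1,\dots,T$, the adversary picks a context $x_t$ and a loss vector $l_t\in\mathbb R^n$. The player sees $x_t$, draws an arm $i_t$ and observes only $l_t(i_t)$. Its regret is

$$R_T=\max_{\pi\in\Pi}\ \mathbb E\left[\sum_{t=1}^T \big(l_t(i_t)-l_t(\pi(x_t))\big)\right].$$

An *oblivious* adversary fixes the whole sequence in advance. An *adaptive* one may randomize and may use the player's earlier arms. The Multi Armed Bandit (MAB) problem is the case of the $n$ constant policies. Write $L_2=\sum_t\|l_t\|_2^2$, $L_1=\sum_t\|l_t\|_1$ and $L_\infty=\max_t\|l_t\|_\infty$.

Putta and Agrawal (2022) gave the scale-free MAB bound $\tilde{\mathcal O}(\sqrt{nL_2}+L_\infty\sqrt{nL_1})$. Its first term comes from their main technical result, which concerns the stability term of Follow The Regularized Leader (FTRL) with regularizer $F$:

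$$\Psi_p(c)=\sup_q\left[c^\top(p-q)-\mathrm{Breg}_F(q\|p)\right].$$

They showed that the log-barrier satisfies $\Psi_p(c)\le\frac12p^\top c^2$ for *every* vector $c$, however negative. The negative entropy has no such property.

We ask what this property must cost. For a context $x$, let $l^x(\pi)=l(\pi(x))$, and let $p_x$ be the distribution of $\pi(x)$ when $\pi\sim p$. Call a differentiable convex function $F$ on the open simplex over $\Pi$ **stable** if

$$\Psi_p(l^x)\le\tfrac14\,p_x^\top l^2\qquad\text{for all } p,\ x\text{ and } l\in\mathbb R^n .$$

The constant $\frac14$ only fixes the normalization of $F$. The cost of using $F$ is its **range**,

$$\mathrm{Range}_\epsilon(F)=\max_{\pi}\ \inf_{u:\,u(\pi)\ge1-\epsilon}F(u)\ -\ \inf F .$$

By Putta and Agrawal's result, twice the log-barrier on $\Pi$ is stable and has range at most $2N\ln(1/\epsilon)$. FTRL with such a regularizer guarantees, for arbitrary real losses,

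$$R_T\le\eta\,\mathbb E[L_2]+D/\eta,\tag{1}$$

where $D$ is about a quarter of the range at $\epsilon=T^{-1/2}$.

### 1.1 Our Contributions

Suppose we repeatedly forbid one arm in one context, so that each step eliminates at least one remaining policy and leaves at least one. Let $d$ be the largest possible number of steps. For two arms this is the policy eluder dimension, and we keep that name for all $n$.

We prove that the smallest range of a stable regularizer is $d\ln(1/\epsilon)$, up to lower-order terms (Theorems 7 and 8). We then prove that no algorithm of any kind has a better leading term in (1) against adaptive adversaries (Theorem 1). Thus Putta and Agrawal's coefficient $2N$ can be replaced by $d$, and by nothing smaller.

| Class | Log-barrier coefficient $2N$ | Optimal coefficient $d$ |
|---|---|---|
| MAB | $2n$ | $n-1$ |
| $N$ thresholds, two arms | $2N$ | $N-1$ |
| All maps on $k$ contexts | $2n^k$ | $k(n-1)$ |
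| Parities on $\{0,1\}^k$, two arms | $2^{k+1}$ | $k$ |

The main difficulty is to avoid a factor of $\ln N$, which eluder-dimension bounds commonly carry. Since $\log_2N$ can equal $d$, that factor could turn $d$ into $d^2$. We avoid it with a new regularizer, built from the optimality conditions of a betting game.

We also give a short example in which the comparator may change arm once. There the other term, $L_\infty\sqrt{nL_1}$, is unavoidable even when the scale is known (Proposition 11).

The results have three limits. For oblivious adversaries we determine the leading constant of $D$ only within a factor of two. We make no claim of computational efficiency. Finally, although (1) needs no knowledge of the losses, tuning it to $2\sqrt{D\bar L}$ requires a bound $\bar L\ge\mathbb E[L_2]$.

### 1.2 Related Work

**Scale-Free Regret.** Hadiji and Stoltz (2023) adapt to an unknown loss range. Chen and Zhang (2023, 2024) sharpen Putta and Agrawal's MAB bounds by clipping the losses. These algorithms use forced exploration, which adds a term in $T$ or in first powers of the losses. Our lower bound hides rare gains on a bad arm. That idea is used by Hadiji and Stoltz, and for heavy tails by Genalti and Metelli (2026).

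**Data-dependent Regret.** For non-negative losses, Exp4 (Auer et al., 2002), run on loss estimates, satisfies (1) with $D=\mathcal O(\ln N)$. For MAB losses in $[-1,1]$, Bubeck et al. (2018) obtain $\mathcal O(\sqrt{L_2\ln n}+n\ln T)$ by adding a log-barrier. Erez et al. (2024) extend this approach to policies at an additive cost of $N\ln(NT)$, and ask whether a combinatorial parameter can replace $N$ in bandit classification. Wei et al. (2020) prove related impossibility results for loss predictors, and Zheng et al. (2019) for sparse losses with switching comparators. The log-determinant barrier of Zimmert and Lattimore (2022) exploits linear dimension. It gives no saving for parities, whose loss vectors span $\mathbb R^N$.

**Eluder Dimension.** The notion is due to Russo and Van Roy (2013), and its policy version appears in Foster et al. (2021). Hanneke (2024) proves $d\ge\log_2N$ for binary classes. Jia et al. (2024) show that an eluder dimension governs variance-dependent regret in realizable contextual bandits, with upper bounds that carry the logarithm of the class size. We assume neither realizability nor bounded losses.

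**Betting Games.** Our building block is the growth rate of a log-optimal portfolio (Kelly, 1956), whose optimality conditions are classical (Cover and Thomas, 2006). Up to sign, it is the entropy of a convex corner in the sense of Csiszár et al. (1990). Our contribution is the choice of odds and the resulting Bregman inequalities.

### 1.3 Organization

Section 2 states the algorithm and the regret theorem. Section 3 collects basic facts. Section 4 analyzes the regularizer and proves that its range is optimal. Section 5 gives the full-information regret inequality, and Section 6 proves the bandit bounds.

### 1.4 Notation

Let $\Delta$ be the set of distributions on $\Pi$ with full support. For $y\in\mathbb R^\Pi$ and $W\subseteq\Pi$, let $y(W)=\sum_{\pi\in W}y(\pi)$, and let $\mathbf 1_W$ be the indicator vector of $W$. The $i$-th basis vector of $\mathbb R^n$ is $\mathbf 1^i$. Squares, ratios and logarithms of vectors are taken coordinatewise. We write $a^+=\max(a,0)$, assume $T\ge3$, and set $\Lambda=\lceil\ln T\rceil\ge2$.

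## 2 Algorithm

We describe the algorithm through the three components used by Putta and Agrawal.

**Sampling Scheme.** The player draws a policy from its iterate $p_t$ and follows it. There is no forced exploration.

**Estimation Scheme.** We use the importance weighted estimator, without clipping.

**Full-information strategy.** We run FTRL with a regularizer made of betting games. For non-empty $W\subseteq\Pi$, let $d(W)$ be the eluder dimension of $W$, so that $d=d(\Pi)$. Fix a real number $m\ge2$ and let $\beta=m/(m-1)$. A gambler spreads one unit of wealth over the subsets, and then a policy is drawn from $p$. A unit bet on $W$ pays $\beta^{d-d(W)}$ if that policy lies in $W$, and nothing otherwise. The payoff vectors and the optimal growth rate are

$$v_W=\beta^{\,d-d(W)}\mathbf 1_W,\qquad G_m(p)=\max_{z\in\mathrm{conv}\{v_W\}}p^\top\ln z .$$

Our regularizer is

$$F_\Pi(p)=64\sum_\pi p(\pi)\ln(Np(\pi))+\int_2^\infty\left(1+16\min\left\{1,\sqrt{d/m}\right\}\right)G_m(p)\,dm.\tag{2}$$

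The part $\int_2^\infty G_m\,dm$ plays the role of the log-barrier. The other two parts are bounded corrections.

> **Algorithm 1: FTRL with the betting barrier**
>
> Input: $\eta>0$. Set $\gamma=4(1-1/\Lambda)\eta$.
>
> For $t=1,\dots,T$:
> 1. Compute $p_t=\arg\min_{p\in\Delta}\big[F_\Pi(p)+\gamma\sum_{s<t}p^\top\tilde l_s^{\,x_s}\big]$.
> 2. See $x_t$, draw $i_t\sim(p_t)_{x_t}$ and observe $l_t(i_t)$.
> 3. Set $\tilde l_t=\dfrac{l_t(i_t)}{(p_t)_{x_t}(i_t)}\mathbf 1^{i_t}$.

**Theorem 1.** *There is a universal constant $C$ such that the following hold for every class $\Pi$, every $T\ge3$ and every $\eta>0$.*

1. *Algorithm 1 satisfies (1) against every adaptive adversary with*
$$D\le\frac d8\ln T+C\,d\ln(d\Lambda).$$
2. *Any algorithm that satisfies (1) against every adaptive adversary has*
$$D\ge\frac d8\ln\frac{T}{d^3\Lambda^4}-5d.$$
3. *Any algorithm that satisfies (1) against every oblivious adversary has*
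$$D\ge\frac d{16}\ln\frac{T}{d^3\Lambda^4}-5d.$$

*The lower bounds use only loss vectors with at most one non-zero entry, of size at most $1/(2\eta)$.*

Parts 1 and 2 agree to leading order whenever $\ln d=o(\ln T)$. For both adversaries, the optimal $D$ is $\Theta(d\ln T)$ once $T/d^4$ exceeds a universal constant.

## 3 Preliminaries

**Definition (Bregman Divergence).** For a differentiable convex function $F$,
$$\mathrm{Breg}_F(q\|p)=F(q)-F(p)-\nabla F(p)^\top(q-p).$$

**Definition (Cell).** The cell of a context $x$ and an arm $i$ is the set $\{\pi\in\Pi:\pi(x)=i\}$.

The cells of a context partition $\Pi$. We ignore arms with empty cells, since neither the policies nor Algorithm 1 play them.

**Definition (Eluder Dimension).** An elimination sequence of length $k$ in $W$ consists of cells $C_1,\dots,C_k$ and policies $\pi_1,\dots,\pi_{k+1}\in W$ such that $\pi_j\in C_j$ and $\pi_{j'}\notin C_j$ for all $j\le k$ and $j'>j$. The largest such $k$ is $d(W)$.

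Fix an elimination sequence of length $d$ in $\Pi$ for the rest of the paper, and let $B=\{\pi_1,\dots,\pi_{d+1}\}$. The following facts are proved in Appendix A.

**Lemma 2.** *Let $W\subseteq\Pi$ be non-empty.*

1. *If a cell $C$ meets $W$ and $W\setminus C\ne\emptyset$, then $d(W\setminus C)\le d(W)-1$.*
2. *$\log_2|W|\le d(W)\le|W|-1$.*
3. *$d-d(W)\le|B\setminus W|$.*

Stability is equivalent to a local-norm lower-bound.

**Lemma 3.** *$F$ is stable if and only if, for all $p,q\in\Delta$ and all contexts $x$,*

$$\mathrm{Breg}_F(q\|p)\ge\sum_i\frac{(q_x(i)-p_x(i))^2}{p_x(i)}.\tag{3}$$

*Proof.* Stability says that $\mathrm{Breg}_F(q\|p)\ge l^\top(p_x-q_x)-\frac14p_x^\top l^2$ for all $p,q,x,l$. Maximizing over $l$ gives the right side of (3). ∎

## 4 Optimal local-norm lower-bounds for Bregman divergences

We first bound the value of each game.

**Lemma 4.** *We have $0\le G_m(p)\le d/(m-1)$. If $p(\pi)\ge1/m$ for all $\pi\in B$, then $G_m(p)=0$.*

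*Proof.* Betting everything on $\Pi$ gives $G_m\ge0$. Every payoff is at most $\beta^d$, and $\ln\beta\le1/(m-1)$.

For the second claim, take any $W$ and let $k=|B\setminus W|$. By Lemma 2(3) and Bernoulli's inequality,
$$p^\top v_W\le\beta^k(1-k/m)\le\beta^k(1-1/m)^k=1.$$
Hence every feasible $z$ has $p^\top\ln z\le\ln(p^\top z)\le0$. ∎

Fix $p\in\Delta$ and $m$. Let $z=\sum_Wr(W)v_W$ be the optimal payoff vector, where $r$ is a distribution on subsets. Appendix B shows that $z$ is unique and positive, and that $\nabla G_m(p)=\ln z$. Therefore

$$\mathrm{Breg}_{G_m}(q\|p)=G_m(q)-q^\top\ln z.\tag{4}$$

The next lemma is the reason for our choice of odds. The optimal gambler puts little wealth on sets that meet an unlikely cell, because removing that cell would improve the odds.

**Lemma 5.** *For every cell $C$, we have $r(\{W:W\cap C\ne\emptyset\})\le m\,p(C)$.*

*Proof.* Let $y=p/z$. First-order optimality gives $y^\top v_W\le y^\top z=1$ for every $W$. These numbers average to $1$ under $r$, so equality holds whenever $r(W)>0$.

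Let $W$ meet $C$ and have $r(W)>0$. If $W\setminus C$ is non-empty, Lemma 2(1) gives
$$\beta^{d-d(W)}y(W\setminus C)\le\beta^{-1}y^\top v_{W\setminus C}\le1-1/m.$$
If it is empty, the left side is zero. Subtracting from $y^\top v_W=1$, we get $\beta^{d-d(W)}y(W\cap C)\ge1/m$ in both cases. Thus
$$p(C)=\sum_{\pi\in C}y(\pi)z(\pi)=\sum_Wr(W)\beta^{d-d(W)}y(W\cap C)\ge\frac1m\,r(\{W:W\cap C\neq\emptyset\}).\qquad∎$$

This yields two lower-bounds on the divergence.

**Lemma 6.** *Fix a context $x$ and $q\in\Delta$. Write $p_i=p_x(i)$, $q_i=q_x(i)$ and $\rho_i=q_i/p_i$. Then*

$$\mathrm{Breg}_{G_m}(q\|p)\ge\sum_iq_i\left(\ln\frac1{mp_i}\right)^+-\frac{2d}m,\tag{5}$$

$$\mathrm{Breg}_{G_m}(q\|p)\ge\sum_{i:\,\rho_i\ge8m}q_i.\tag{6}$$

*Proof.* If $\pi(x)=i$, then every set containing $\pi$ meets the cell of arm $i$. Lemma 5 gives $z(\pi)\le\beta^d\min\{1,mp_i\}$. Substitute this in (4), and use $G_m(q)\ge0$ and $\ln\beta\le2/m$. This proves (5).

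For (6), let $U$ be the union of the cells with $\rho_i\ge8m$, and let $\theta=q(U)$. We may assume $U\ne\emptyset$. Since $p(U)\le\theta/(8m)<1$, we have $U\neq\Pi$ and so $\theta<1$.

Let $\mathcal A$ be the family of sets that meet $U$, and let $\alpha=r(\mathcal A)$. Then $\alpha>0$ because $z$ is positive. Lemma 5 and a union bound give $\alpha\le mp(U)\le\theta/8$.

Consider the bet $r'=(1-\theta)r+\theta\,r(\cdot\mid\mathcal A)$, with payoff vector $z'$. We have $z'\ge(1-\theta)z$ everywhere. On $U$ we have $z'\ge(\theta/\alpha)z\ge8z$, since every set containing a point of $U$ lies in $\mathcal A$. By (4),
$$\mathrm{Breg}_{G_m}(q\|p)\ge q^\top\ln(z'/z)\ge\theta\ln8+(1-\theta)\ln(1-\theta)\ge\theta(\ln8-1)\ge\theta.\qquad∎$$

**Theorem 7.** *The regularizer $F_\Pi$ is non-negative and stable. For every $\pi\in\Pi$ and $\epsilon\in(0,1]$, there is a $u\in\Delta$ with $u(\pi)\ge1-\epsilon$ and*
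$$F_\Pi(u)\le d\ln(1/\epsilon)+33\,d\ln d+110\,d .$$

*Proof.* We verify (3), using the notation of Lemma 6. The divergence of $F_\Pi$ is the sum of the divergences of its three parts, and we may differentiate under the integral (Appendix B).

*Small ratios.* The entropy part contributes $64\,\mathrm{KL}(q\|p)$. By data processing and Taylor's theorem,

$$64\,\mathrm{KL}(q\|p)\ge64\sum_i\Big(q_i\ln\frac{q_i}{p_i}-q_i+p_i\Big)\ge\sum_i\frac{32(q_i-p_i)^2}{\max\{p_i,q_i\}}\ge\sum_{i:\,\rho_i<32}\frac{(q_i-p_i)^2}{p_i}.\tag{7}$$

*Large ratios.* For each $i$ with $\rho_i>8d$, let $J_i=[2d/q_i,\,1/p_i]\subseteq[2,\infty)$. For every $m\geq 2$,
$$\mathrm{Breg}_{G_m}(q\|p)\ge\sum_{i:\,\rho_i>8d,\ m\in J_i}\left(q_i\ln\frac1{mp_i}-\frac{2d}m\right).$$
This follows from (5) when the sum is non-empty, and from convexity when it is empty.

Put $s=\rho_i/(2d)$. The integral of the $i$-th term over $J_i$ equals $\rho_i-2d(1+2\ln s)$. We have $1+2\ln s\le2\sqrt s$, since the difference is smallest at $s=4$, where it is positive. Therefore

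$$\int_2^\infty\mathrm{Breg}_{G_m}(q\|p)\,dm\ge\sum_i\left(\rho_i-\sqrt{8d\rho_i}\right)^+.\tag{8}$$

*The remainder.* If $\rho_i\ge32$, then arm $i$ appears in (6) for every $m\in[\rho_i/16,\rho_i/8]\subseteq[2,\infty)$. Hence

$$16\int_2^\infty\min\{1,\sqrt{d/m}\}\,\mathrm{Breg}_{G_m}(q\|p)\,dm\ge\sum_{i:\,\rho_i\ge32}q_i\min\left\{\rho_i,\sqrt{8d\rho_i}\right\}.\tag{9}$$

Take an arm with $\rho_i\ge32$. Since $q_i\le1$, its terms in (8) and (9) add up to at least $q_i\rho_i\ge(q_i-p_i)^2/p_i$. The other arms are covered by (7). This proves (3).

*Range.* Let $u$ put mass $1-\epsilon$ on $\pi$, spread $\epsilon/2$ uniformly on $B$, and spread $\epsilon/2$ uniformly on $\Pi$. Each policy in $B$ has mass at least $\epsilon/(4d)$. By Lemma 4,
$$\int_2^\infty G_m(u)\,dm\le\int_2^{4d/\epsilon}\frac{d}{m-1}\,dm\le d\ln\frac{4d}\epsilon .$$
The correction inside the integral in (2) is at most
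$$16\int_1^\infty\min\{1,\sqrt{d/m}\}\frac{2d}m\,dm=32d(\ln d+2).$$
By Lemma 2(2), the entropy part is at most $64\ln N\le64d\ln2$. Adding the three bounds completes the proof. ∎

No stable regularizer has a smaller leading term.

**Theorem 8.** *For every stable $F$ and every $\epsilon\in(0,1/8]$,*
$$\mathrm{Range}_\epsilon(F)\ge d\ln(1/\epsilon)-d\ln\big(d\ln(1/\epsilon)\big)-3d .$$

*Proof.* Take any $u_1,\dots,u_{d+1}\in\Delta$ with $u_j(\pi_j)\ge1-\epsilon$, and let $\Gamma=\max_jF(u_j)$. It suffices to bound $\Gamma-\inf F$ from below. For non-negative weights $a_1,\dots,a_{d+1}$ with sum $|a|>0$, define
$$p_a=\frac1{|a|}\sum_ja_ju_j,\qquad V(a)=|a|\,\big(\Gamma-F(p_a)\big).$$
Convexity gives $V\ge0$. The right side of (3) equals $\sum_iq_x(i)^2/p_x(i)-1$. So for $j\le d$,
$$\frac{\partial V}{\partial a_j}=\Gamma-F(p_a)-\nabla F(p_a)^\top(u_j-p_a)\ge\mathrm{Breg}_F(u_j\|p_a)\ge\frac{(1-\epsilon)^2}{p_a(C_j)}-1 .$$

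Let $\theta=1/\ln(1/\epsilon)$ and $X=\ln(\theta/(d\epsilon))$. The claim is $\Gamma-\inf F\ge dX-3d$, so we may assume $X>0$.

Start at $a=(0,\dots,0,1-\theta)$. Raise $a_d,a_{d-1},\dots,a_1$, in this order, from $0$ to $\theta/d$. While $a_j$ is being raised, the other positive weights have indices $j'>j$, and $u_{j'}(C_j)\le\epsilon$ for those. Thus $p_a(C_j)\le a_j/(1-\theta)+\epsilon$. Integrating, this stage increases $V$ by at least
$$(1-\epsilon)^2(1-\theta)X-\theta/d\ \ge\ X-(2\epsilon+\theta)\ln(1/\epsilon)-1\ \ge\ X-3 .$$
At the end $|a|=1$, so $\Gamma-\inf F\ge V(a)\ge d(X-3)$. ∎

## 5 Full-Information FTRL

We include the standard FTRL argument for completeness. Appendix B shows that the iterates exist in $\Delta$.

**Lemma 9.** *For any contexts and any vectors $\tilde l_1,\dots,\tilde l_T\in\mathbb R^n$, the iterates in step 1 of Algorithm 1 satisfy, for every $u\in\Delta$,*
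$$\sum_{t=1}^T(p_t-u)^\top\tilde l_t^{\,x_t}\le\frac{F_\Pi(u)}\gamma+\frac\gamma4\sum_{t=1}^T(p_t)_{x_t}^\top\tilde l_t^{\,2}.$$

*Proof.* Let $c_t=\gamma\tilde l_t^{\,x_t}$ and $\Phi_t(p)=F_\Pi(p)+\sum_{s<t}c_s^\top p$. Since $p_t$ is an interior minimizer of $\Phi_t$,
$$\Phi_{t+1}(p_{t+1})=\Phi_t(p_t)+\mathrm{Breg}_{F_\Pi}(p_{t+1}\|p_t)+c_t^\top p_{t+1}\ge\Phi_t(p_t)+c_t^\top p_t-\Psi_{p_t}(c_t).$$
Sum over $t$, and use $\Phi_1(p_1)\ge0$ and $\Phi_{T+1}(p_{T+1})\le\Phi_{T+1}(u)$. Stability bounds each $\Psi_{p_t}(c_t)$. ∎

## 6 Optimal bandit regret bounds

### 6.1 Upper Bound

*Proof of Theorem 1, part 1.* We may assume $\mathbb E[L_2]<\infty$. Fix a policy $\pi$, set $\epsilon=(T\Lambda)^{-1/2}$, and take $u$ from Theorem 7.

Condition on the past and on $(x_t,l_t)$. Then $\tilde l_t^{\,x_t}$ has mean $l_t^{x_t}$. Moreover, $(p_t)_{x_t}^\top\tilde l_t^{\,2}=l_t(i_t)^2/(p_t)_{x_t}(i_t)$ has mean at most $\|l_t\|_2^2$. Lemma 9 gives
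$$\mathbb E\sum_t\left(l_t(i_t)-u^\top l_t^{x_t}\right)\le\frac{F_\Pi(u)}{4(1-1/\Lambda)\eta}+\left(1-\frac1\Lambda\right)\eta\,\mathbb E[L_2].$$

Replacing $u$ by $\pi$ costs at most
$$\sum_t2\epsilon\|l_t\|_\infty\le\sum_t\left(\frac\eta\Lambda\|l_t\|_2^2+\frac{\Lambda\epsilon^2}\eta\right)=\frac\eta\Lambda L_2+\frac1\eta .$$
Since $(1-1/\Lambda)^{-1}\le1+2/\Lambda$, inequality (1) holds with
$$D=1+\frac14\Big(1+\frac2\Lambda\Big)\Big(\frac d2\ln(T\Lambda)+33d\ln d+110d\Big)=\frac d8\ln T+\mathcal O(d\ln(d\Lambda)).\qquad∎$$

### 6.2 Lower Bounds

The player must keep testing a slightly bad arm, because the adversary could hide gains on it. We compute the required testing rate and add up its cost along the elimination sequence.

*Proof of Theorem 1, parts 2 and 3.* By rescaling the losses, assume $\eta=1$. Set $\kappa=1$ in the adaptive case and $\kappa=2$ in the oblivious case. Let
$$K=\left\lfloor\sqrt{T/d}\,/\Lambda\right\rfloor,\qquad w=K\Lambda^2,\qquad\sigma=1/\Lambda,\qquad D'=D+d+1.$$
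The zero sequence shows that $D\ge0$. The claims are trivial if $K=0$ or $D>d\Lambda$, so assume otherwise.

*The baseline.* Use $d$ blocks, each made of $K$ windows of $w$ rounds. This fits because $dKw\le T$, and any remaining rounds have zero loss. In block $j$, show the context of the cell $C_j$. Give the arm of $C_j$ loss $1/w$, and give all other arms loss zero.

Here $L_2=dK/w\le d$, and $\pi_{d+1}$ has zero loss. So (1) implies

$$\text{the player's expected loss on the baseline is at most } D+d.\tag{10}$$

*The attack.* Fix the $k$-th window of block $j$, and number its rounds $1,\dots,w$. Let $b_t$ indicate that the player pulls the arm of $C_j$ in round $t$ of the baseline, and let $P_t=\mathbb E[b_t]$. For $s\le t$, define
$$y_{s,t}=(1-\sigma)^{P_s+\dots+P_{t-1}},\qquad Z_s=\sum_{t=s}^wy_{s,t}^{\,\kappa}.$$

Fix $s$ and modify the baseline as follows. Mark each round $t\in\{s,\dots,w\}$ independently with probability $\sigma$. In a marked round, change the loss of the arm of $C_j$ to $-M_t$, where $M_t\in[0,\frac12]$ is specified below. After the window, make all losses zero.

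Let $E_t$ be the event that the player has not pulled this arm in a marked round before $t$. With the same random seed, the player behaves as on the baseline until its first such pull. By Jensen's inequality,
$$\Pr(E_t)=\mathbb E\left[(1-\sigma)^{b_s+\dots+b_{t-1}}\right]\ge y_{s,t}.$$

Now compare the player with $\pi_j$.

- In earlier blocks the regret is non-negative, since $\pi_j$ has zero loss there.
- The unmarked rounds of block $j$ contribute at least $-k$ in total.
- Every marked round contributes at least zero. On $E_t$ it contributes $M_t$, with at most one exception, namely the first marked round in which the arm is pulled.

The mark of round $t$ will be independent of $(E_t,M_t)$. Hence the expected regret against $\pi_j$ is at least $\sigma\sum_{t\ge s}\mathbb E[M_t\mathbf 1_{E_t}]-k-\frac12$. Also $\mathbb E[L_2]\le d+\sigma\sum_{t\ge s}\mathbb E[M_t^2]$. So (1) yields
$$\sigma\sum_{t=s}^w\mathbb E\left[M_t\mathbf 1_{E_t}-M_t^2\right]\le k+D'.$$

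The adaptive adversary takes $M_t=\frac12\mathbf 1_{E_t}$. The oblivious adversary takes the fixed numbers $M_t=\frac12y_{s,t}$. In that case we apply (1) to each outcome of the marks and average. In both cases the $t$-th term is at least $y_{s,t}^\kappa/4$. Therefore

$$Z_s\le4(k+D')/\sigma\qquad\text{for all } s\le w.\tag{11}$$

*The testing rate.* Let $\lambda=-\ln(1-\sigma)$, so that $\sigma\le\lambda\le\sigma/(1-\sigma)$. For $s<w$ we have $Z_s=1+e^{-\kappa\lambda P_s}Z_{s+1}$. Hence
$$\kappa\lambda P_s=\ln Z_{s+1}-\ln(Z_s-1)\ge\ln Z_{s+1}-\ln Z_s+1/Z_s .$$
Sum over $s<w$, and use $Z_w=1$, $Z_1\le w\le T$ and (11):
$$\kappa\lambda\sum_{s=1}^wP_s\ge\sum_{s=1}^w\frac1{Z_s}-1-\ln w\ge\frac{w\sigma}{4(k+D')}-2\Lambda .$$
So the player's expected baseline loss in this window is
$$\frac1w\sum_{s=1}^wP_s\ge\frac{1-\sigma}{4\kappa(k+D')}-\frac2K .$$

*Adding up.* Let $S=\sum_{k=1}^K1/(k+D')$. Since $S\le\ln(K+1)\le\Lambda$, we have $\sigma S\le1$. Each block therefore costs at least $S/(4\kappa)-3$, and (10) gives $D\ge dS/(4\kappa)-4d$.

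Finally, $D'+1\le d\Lambda+3d\le3d\Lambda$, so
$$S\ge\ln\frac{K+1}{D'+1}\ge\frac12\ln\frac T{9d^3\Lambda^4}.$$
Thus $D\ge\frac d{8\kappa}\ln\frac T{d^3\Lambda^4}-5d$. ∎

The lower bound also applies to guarantees that tune themselves.

**Corollary 10.** *Suppose an algorithm has $R_T\le\sqrt{AL_2}+A'L_\infty$ on every oblivious sequence, where $A,A'\ge0$ may depend on $\Pi$ and $T$. Then*
$$A+2A'\ge\frac d4\ln\frac T{d^3\Lambda^4}-20d.$$
*This holds even if the player is told that $L_\infty\le\frac12$.*

*Proof.* When $L_\infty\le\frac12$, the guarantee implies $R_T\le L_2+A/4+A'/2$. Apply Theorem 1(3) with $\eta=1$. ∎

For thresholds on two arms and long horizons, $A+A'$ must therefore be of order at least $N\ln T$.

### 6.3 A Class of Large Dimension

When $d$ grows with $T$, the second term in Putta and Agrawal's bound can be necessary, including its factor $\sqrt n$. The following example uses a hidden interval, as in Zheng et al. (2019).

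**Proposition 11.** *Let $n\ge2$ and $r\ge1$ be integers, $h=r(n-1)$ and $T=rh^2$. For every algorithm there is a loss sequence in $[-1,0]^n$ with $nL_1\le4h^2$ and $nL_2\le4h^2/r$ on which the regret is at least $h/12$ against a comparator that changes arm at most once.*

On this sequence the regret is at least $L_\infty\sqrt{nL_1}/24$, and it exceeds $\sqrt{nL_2}$ by a factor of at least $\sqrt r/24$.

*Proof.* Split time into $rh$ runs of $h$ rounds. By default, arm $1$ has loss $-1/(4h)$ and the others have loss zero. Each run fires with probability $\xi=1/(8rh)$ if no earlier run has fired. In a run that fires, a uniformly random arm $a\ne1$ has loss $-1$. After that run, all losses are zero.

Every outcome has $L_1\le rh/4+h\le2rh$ and $L_2\le r/16+h\le2h$. Since $n\le2h/r$, the norm bounds follow.

Fix the player's seed and a run with no earlier firing. Let $k$ be the number of distinct arms other than $1$ that the player tries in this run if it does not fire. If it does fire, the player finds $a$ with probability $k/(n-1)$ and then gains at most $h$. Its expected loss in the run, relative to arm $1$, is at least
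$$(1-\xi)\frac k{4h}-\xi\,\frac{kh}{n-1}=(1-\xi)\frac k{4h}-\frac k{8h}\ge0 .$$

Some run fires with probability at least $1-e^{-1/8}\ge1/9$. Switching from arm $1$ to arm $a$ at its start gains at least $3h/4$ over arm $1$. So the average regret is at least $h/12$, and some outcome attains it. ∎

## Appendix A. Basic results on elimination sequences

*Proof of Lemma 2.*

1. Take a longest sequence in $W\setminus C$. Prepend the cell $C$ and any policy in $W\cap C$.

2. The policies of a sequence are distinct, which gives the upper bound. If $|W|\ge2$, some context has at least two cells that meet $W$. One of them contains at most half of $W$. Remove it, and use part 1 and induction.

3. The policies in $B\cap W$, with the cells of all but the last of them, form an elimination sequence in $W$. So $d(W)\ge|B\cap W|-1=d-|B\setminus W|$. This also holds when $B\cap W$ is empty. ∎

## Appendix B. Regularity of the regularizer

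**The functions $G_m$.** Extend $G_m$ to the closed simplex as the supremum of $p^\top\ln z$ over feasible $z$ with positive coordinates. As a supremum of linear functions, it is convex and lower semicontinuous. It is non-increasing in $m$, and hence measurable in $m$.

For $p\in\Delta$, a maximizer exists by compactness. It satisfies $p^\top\ln z\ge0$ and $z\le\beta^d$. Its coordinates are therefore bounded away from zero, locally uniformly in $p$. It is unique by strict concavity of the logarithm. Danskin's theorem now gives $\nabla G_m(p)=\ln z$.

**The integral.** By Lemma 4, $G_m(p)=0$ for $m\ge1/\min_\pi p(\pi)$. So $F_\Pi$ is finite and convex on $\Delta$. Difference quotients of convex functions are monotone, so directional derivatives pass under the integral by monotone convergence. They are finite and linear in the direction, which makes the convex function $F_\Pi$ differentiable on $\Delta$.

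**The iterates.** By Fatou's lemma, $F_\Pi$ is lower semicontinuous on the closed simplex, with values in $[0,\infty]$. So $F_\Pi$ plus any linear function has a minimizer $p$ there.

Suppose $p$ has a zero coordinate, and move a fraction $s$ of the way from $p$ to the uniform distribution. The integral and the linear function are convex and finite at both ends of this segment, so they increase by at most $\mathcal O(s)$. The entropy part changes by $c\,s\ln s+\mathcal O(s)$ for some $c>0$. For small $s$ the total change is negative, which is a contradiction. Hence $p\in\Delta$, and it is unique because the entropy part is strictly convex.
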